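# How patient must coalitions be? Balanced time windows and the price of causality in dynamic TU games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central planner pays the $n$ players of a transferable utility (TU) game whose coalitions' values vary in time. A stream of allocations requires *patience* $b$ if no coalition, nor the planner, falls short by more than $b$ over any time window. Up to a factor of two, this is the peak of the state in the flow model of Bauso, Reddy and Başar. Suppose that every window, taken alone, can be settled with shortfall at most $\sigma$. We ask how much patience is needed to settle all windows with a single stream, and obtain three results. First, a causal rule that knows nothing about the game needs patience $n^{(1/2+o(1))n}\sigma$, plus an arbitrarily small sampling error, over an infinite horizon. Second, the exponent $1/2$ is optimal, even for periodic games and a planner who knows the future. Third, the worst-case ratio between the patience needed by causal and clairvoyant planners lies between $n^{(1/6-o(1))n}$ and $n^{(1/2+o(1))n}$.

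## I. Introduction

The core of a TU game consists of the divisions of the total value that give every coalition at least what it could earn alone. A game with a nonempty core is called balanced. When the values change with time, the game may be unbalanced at many instants and still be balanced on average. Cooperation then depends on the coalitions' willingness to wait.

Bauso, Reddy and Başar [1] recast this situation as a flow control problem. The planner chooses allocations and nonnegative surpluses, and the state records the accumulated mismatch with the coalitions' values. Since a surplus is never taken back, a bounded state protects every coalition on every time window. The rules of [1] are meant for patient coalitions, but the amount of patience is not quantified. Their analysis also assumes that the state is independent of the current fluctuation of the values. We drop all statistical assumptions and ask how much patience is needed.

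Robust allocation rules for balanced instantaneous games are given in [2], and rules that reach the core or an $\varepsilon$-core under delayed information in [3]. Cores that allow deviations at any date are studied in [4], [5]. Our question is of a local-to-global kind: each window has a nonempty approximate core, and we seek one stream lying in all of these cores, suitably enlarged.

The closest results come from queueing and pursuit. Our window condition is the analogue of a burstiness constraint [6] at full load. The fluctuation bounds of [7] compare cumulative arrivals with a constant rate, whereas our cumulative values may wander arbitrarily far from any straight line. Rote [8] showed that a pursuer with imprecise observations can stay within bounded distance of an equally fast evader when the metric is polyhedral, and applied this to online buffer minimization. In the Euclidean plane the distance grows as the cube root of time. Finite constants and a cube-root law therefore have a precedent in [8]. To our knowledge, the size of the constants has not been determined, and no superpolynomial lower bound has been given.

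We prove three results.

1. A causal least-core rule loses a factor of at most $n^{(1/2+o(1))n}$ against the worst single window. This characterizes the games for which the state of [1] can be kept bounded.
2. Even a clairvoyant planner can be forced to lose $n^{(1/2-o(1))n}$. Before it saturates, the worst-case loss grows as the square root of the horizon.
3. Not knowing the future costs a factor $n^{\Theta(n)}$, even when the game follows a Markov chain with known law. This loss initially grows as the cube root of the horizon. Its exact saturation exponent is left open.

The lower bounds use ill-conditioned $0/1$ systems. The extremal order $n^{n/2}$ for such systems is due to Alon and Vu [9], building on Håstad [10]. We give a direct construction, because we need to reprogram the system as time passes.

Section II states the problem and Section III reduces it to a backlog recursion. Section IV presents the results, which are proved in Section V. Section VI works out an example and Section VII concludes.

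**Notation.** For $z\in\mathbb R^n$ and a coalition $S$, put $z_S=\sum_{i\in S}z_i=c_S^\top z$. Vector inequalities and the positive part $(\cdot)^+$ are componentwise, and $\mathbf 1$ is the all-ones vector. The time average of $f$ over $[0,t]$ is $\bar f(t)$. A *window* is a bounded time interval, and a *block* is a set of consecutive integers. We write $f\lesssim f'$ if $f\le n^cf'$ for an absolute constant $c$.

## II. Model and problem formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *dynamic game* is a measurable map $t\mapsto v(t)$ on $\mathbb R_+$ that gives a value $v_S(t)$ to each nonempty $S\subseteq N$. A *stream* is a measurable map $t\mapsto a(t)\in\mathbb R^n$ of instantaneous allocations. We keep the boundedness assumptions of [1], in normalized units.

**Assumption 1 (bounded values).** $|v_S(t)|\le1$ for all $S$ and $t$.

**Assumption 2 (budget).** Streams take values in a given box $\mathcal A=\{a:a^{\min}\le a\le a^{\max}\}\subseteq[-1,1]^n$.

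The *shortfall* on a window $I$ is

$$\delta_I(a,v)=\max\Big\{\max_{\emptyset\ne S\subseteq N}\int_I(v_S-a_S)\,dt,\ \int_I(a_N-v_N)\,dt\Big\}\ge0 .$$

The last integral is the planner's overspending. For $T\in(0,\infty]$, with $I$ ranging over the windows in $[0,T]$, define

$$P_T(a,v)=\sup_I\delta_I(a,v),\qquad \beta_T(v)=\inf_a\sup_I\delta_I(a,v),\qquad \sigma_T(v)=\sup_I\min_a\delta_I(a,v).$$

We call $P_T$ the *patience* required by $a$, $\beta_T$ the *clairvoyant patience*, and $\sigma_T$ the *window imbalance*. The minimum in $\sigma_T$ is attained by a constant stream, so it is a static least-core problem for the game $\int_Iv\,dt$. Clearly $\sigma_T\le\beta_T\le P_T$. A rule is *causal* if $a(t)$ depends only on the restriction of $v$ to $[0,t]$.

- **Question 1:** If every window can be settled with a small shortfall, can one stream settle them all?
- **Question 2:** If such a stream exists, how closely can a causal planner match it?

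**Problem II.1.** Find the growth in $n$ of the following constants.

i) The least $\alpha_n$ such that $\beta_\infty\le\alpha_n\sigma_\infty$ for all games and boxes.

ii) The *price of causality* $\rho_n$. This is the infimum of all $\rho$ such that, for every box and every $\gamma>0$, some causal rule achieves $P_\infty\le\rho\gamma$ on all games with $\beta_\infty\le\gamma$.

### A. Motivations

Consider retailers who share the savings from joint replenishment, as in [1]. A group's shortfall on a window is what it would have gained by operating alone during that period. An auditor can compute $\sigma_T$ by examining one period at a time. The constant $\alpha_n$ measures how much such an audit can miss. The constant $\rho_n$ measures the worth of a perfect forecast.

A balanced average game does not make any of these quantities bounded. Suppose the game is redrawn independently at integer times from a finite set, and an unbalanced game has positive probability. Arbitrarily long runs of that game occur, so $\sigma_\infty=\infty$ with probability one.

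## III. Flow model and backlog dynamics

The flow model of [1] is

$$\dot x_S=a_S-s_S-v_S,\qquad x(0)=0,\tag{1}$$

with surplus controls $s_S\ge0$ and $s_N=0$.

**Lemma III.1.** For every stream $a$ and every choice of surpluses, $P_T(a,v)\le2\sup_{t\le T}\|x(t)\|_\infty$. Some causal choice of surpluses gives $\sup_{t\le T}\|x(t)\|_\infty\le P_T(a,v)$.

*Proof.* For the first claim, integrate (1) over a window. For the second, let $\epsilon_S(t)=\int_0^t(a_S-v_S)$. For $S\ne N$, let $s_S$ be the derivative of the nondecreasing Lipschitz function $\max_{\tau\le t}\epsilon_S(\tau)$. Then $x_S(t)=\epsilon_S(t)-\max_{\tau\le t}\epsilon_S(\tau)\in[-P_T,0]$. Also $|x_N|=|\epsilon_N|\le P_T$. ∎

We now write all constraints in the form $c_r^\top a\ge v_r$. The *rows* $(c_r,v_r)$ are:

- $(c_S,v_S)$ for each nonempty coalition $S$;
- $(-c_N,-v_N)$ for the planner;
- the budget rows $(c_{\{i\}},a_i^{\min})$ and $(-c_{\{i\}},-a_i^{\max})$ for each player $i$.

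Let $C$ be the matrix with these $2^n+2n$ rows $c_r^\top$. Fix a sampling period $h>0$ and put $w_r(k)=\int_{(k-1)h}^{kh}v_r\,dt$. At time $kh$ the planner chooses a *credit* $z(k)\in\mathbb R^n$ and updates the *backlog*

$$q(k)=\big(q(k-1)+w(k)-Cz(k)\big)^+,\qquad q(0)=0.\tag{2}$$

Credits need not respect the budget, so they are paid out through a saturation:

$$y(k)=\operatorname{sat}\big(\xi(k-1)+z(k)\big),\qquad \xi(k)=\xi(k-1)+z(k)-y(k),\qquad \xi(0)=0.\tag{3}$$

Here $\operatorname{sat}$ is the componentwise projection on $h\mathcal A$. The stream equals $y(k)/h$ on $[kh,(k+1)h)$ and any point of $\mathcal A$ on $[0,h)$.

**Lemma III.2.** If $\|q(k)\|_\infty\le b$ for all $k\le T/h$, then $P_T\le(2n+1)b+5nh$.

*Proof.* By (2), every block $J\subseteq[1,T/h]$ satisfies

$$\sum_{k\in J}\big(w(k)-Cz(k)\big)\le b\mathbf 1.\tag{4}$$

Suppose $\xi_i(k)>0$, and let $j<k$ be the last index with $\xi_i(j)\le0$. Then $y_i(l)=ha_i^{\max}$ for $j<l\le k$. By (4) for a budget row,

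$$\xi_i(k)\le\sum_{j<l\le k}\big(z_i(l)-ha_i^{\max}\big)\le b.$$

Symmetrically, $\xi_i(k)\ge-b$. Hence (4) holds with $y$ in place of $z$ and $(2n+1)b$ in place of $b$.

Given a window $I$, let $J$ index the sampling periods contained in it. These periods cover all of $I$ except a length of at most $2h$. The set on which the amounts $y(k)$, $k\in J$, are paid differs from $I$ by a length of at most $3h$. These two corrections add at most $2h+3nh\le5nh$. ∎

## IV. Main results

For $p\in[2,\infty]$, let $\mathcal R(p,h)$ be the causal rule given by (2), (3) and

$$z(k)\in\arg\min_{z\in\mathbb R^n}\big\|\big(q(k-1)+w(k)-Cz\big)^+\big\|_p .\tag{5}$$

A minimizer exists because the budget rows make the objective coercive. Any minimizer may be used.

Put $\kappa_n=(n+1)^{(n+1)/2}$. For $n\ge21$, let $g\ge2$ be the largest integer such that a Hadamard matrix of order $4g$ exists and

$$8g+2\lceil\sqrt g\,\rceil+1\le n,\tag{6}$$

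and put $\mu_n=g^{4g}$. A Hadamard matrix of order $4g$ exists whenever $4g-1$ is prime [11]. The prime number theorem for arithmetic progressions therefore gives $g=(1/8-o(1))n$. Thus **both $\mu_n$ and $\kappa_n$ are $n^{(1/2+o(1))n}$.**

### A. The least-core rule

For $p=\infty$, the credit is a least-core allocation of the outstanding backlog plus the newly created values.

**Theorem IV.1.** For every game and every $T$, the rule $\mathcal R(\infty,h)$ satisfies

$$P_T\le(2n+1)\min\{\kappa_n,\,T/h\}\,\sigma_T+5nh .$$

**Corollary IV.1.** Some control keeps the state of (1) bounded if and only if $\sigma_\infty<\infty$. In that case $\mathcal R(\infty,h)$, with the surpluses of Lemma III.1, does so.

*Proof.* Combine $\sigma_\infty\le P_\infty$ with Lemma III.1 and Theorem IV.1. ∎

The rule uses neither the average game nor a nominal allocation, and the average game need not exist.

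### B. The clairvoyant planner

**Theorem IV.2.** Let $n\ge21$, $\mathcal A=[-1,1]^n$, $\gamma>0$ and $n^5\gamma\le T<\infty$. There is a periodic game, alternating between two characteristic functions, with $\sigma_\infty\le\gamma$ and

$$\beta_T\gtrsim\min\{\sqrt{\gamma T},\ \mu_n\gamma\}.$$

**Corollary IV.2.** $\alpha_n=n^{(1/2+o(1))n}$. Moreover, for $n^5\le T/\gamma\le\mu_n^2$, the worst-case patience on games with $\sigma_T\le\gamma$ is $\sqrt{\gamma T}$ up to factors polynomial in $n$, for causal and clairvoyant planners alike.

*Proof.* The lower bounds follow from Theorem IV.2. For the upper bounds, use Theorem IV.1 with $h\to0$ and with $h=\sqrt{\gamma T}$, respectively. ∎

### C. The price of causality

Theorem IV.2 leaves open whether a causal planner can stay close to the clairvoyant one on each individual game. The next result rules this out.

**Theorem IV.3.**

i) For every game and every finite $T$, the rule $\mathcal R(n+1,h)$ satisfies

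$$P_T\le(2n+1)\big(1+2\sqrt{nT/h}\big)\beta_T+5nh .$$

ii) Under the hypotheses of Theorem IV.2, there is a random game, driven by a stationary irreducible finite Markov chain, with $\beta_\infty\le\gamma$ on every sample path and the following property. Every causal rule has

$$P_T\gtrsim\min\{\gamma^{2/3}T^{1/3},\ \mu_n^{1/3}\gamma\}$$

with positive probability, and $P_\infty$ obeys the same bound with probability one.

**Corollary IV.3.** $n^{(1/6-o(1))n}\le\rho_n\le n^{(1/2+o(1))n}$. Moreover, for $n^5\le T/\gamma\le\mu_n$, the best causal guarantee on games with $\beta_T\le\gamma$ is $\gamma^{2/3}T^{1/3}$ up to factors polynomial in $n$.

*Proof.* The lower bounds follow from part ii). For the upper bounds, use Theorem IV.1 with $h=\gamma$, and part i) with $h=\gamma^{2/3}T^{1/3}$. ∎

**Remark IV.1.** In both lower bounds $\bar v(t)$ converges, almost surely in the random case. The limit is balanced because $\sigma_\infty<\infty$, so the balancedness assumption of [1] holds. Negative values and payments play no role either. Add $3|S|$ to each $v_S$, shift the box by $3\cdot\mathbf 1$, and divide everything by $4n$. The games become positive and monotone, the payments become positive, and all shortfalls are divided by $4n$.

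## V. Derivation of the main results

### A. Proof of Theorem IV.1

It suffices to treat finite $T$. Consider the polytope of balancing weights

$$\Lambda=\{\lambda\ge0:\ \mathbf 1^\top\lambda=1,\ C^\top\lambda=0\}.$$

It is nonempty because both $c_N$ and $-c_N$ are rows. The positive entries of a vertex solve a nonsingular system of order at most $n+1$, with coefficients in $\{0,\pm1\}$ and an integer right-hand side. By Cramer's rule and Hadamard's inequality, each of them is at least $1/\kappa_n$.

Linear programming duality gives $\min_z\max_r(u-Cz)_r=\max_{\lambda\in\Lambda}\lambda^\top u$. Therefore

$$\|q(k)\|_\infty=\Big(\max_{\lambda\in\Lambda}\lambda^\top\big(q(k-1)+w(k)\big)\Big)^+.\tag{7}$$

For each block $J\subseteq[1,T/h]$, the definition of $\sigma_T$ provides $a\in\mathcal A$ with $\sum_{k\in J}w(k)-|J|hCa\le\sigma_T\mathbf 1$. Hence

$$\lambda^\top\sum_{k\in J}w(k)\le\sigma_T\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$

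Let $b=\max_{k\le T/h}\|q(k)\|_\infty$. By (7) and (8), each step raises $\|q\|_\infty$ by at most $\sigma_T$. So $b\le\sigma_TT/h$.

Next suppose $b>0$. Choose a time $k$ at which $b$ is attained and a vertex $\lambda$ attaining the maximum in (7). Let $j<k$ be the last time at which $q(j)$ vanishes somewhere on the support of $\lambda$. Such a time exists because $q(0)=0$. Then

$$\lambda^\top q(j)\le(1-1/\kappa_n)\,b .$$

For $j<l<k$, the positive part in (2) has no effect on the support of $\lambda$. Since $C^\top\lambda=0$, it follows that $\lambda^\top q(l)=\lambda^\top q(l-1)+\lambda^\top w(l)$. Thus

$$b=\lambda^\top q(j)+\lambda^\top\sum_{j<l\le k}w(l)\le(1-1/\kappa_n)\,b+\sigma_T .$$

This gives $b\le\kappa_n\sigma_T$, and Lemma III.2 completes the proof. ∎

**Remark V.1.** Suppose only the coalitions of a family containing $N$ can object, and its incidence matrix is totally unimodular. Groups of consecutive retailers along a route are an example. Each vertex of $\Lambda$ is then uniform on at most $n+1$ rows, so $\kappa_n$ can be replaced by $n+1$.

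### B. Games that enforce linear equations

Both lower bounds use the following construction. Fix an integer $L\ge1$ and a scale $\theta>0$, and put

$$G=g^L,\qquad D=8n^2G .$$

*Round* $k$ is the interval $[(k-1)\theta D,k\theta D)$. The game is constant on each round, $v_N=0$, and every proper coalition has value $-1$ unless stated otherwise. A coalition $S$ *claims* $\omega$ in a round if $v_S=\omega/D$ there. The equation $z_S=\omega$ is *imposed* if $S$ claims $\omega$ and $N\setminus S$ claims $-\omega$.

In the lower bound proofs, $\theta z(k)$ denotes the integral of a given stream over round $k$, and $z(J)=\sum_{k\in J}z(k)$. Suppose $P_T\le\theta b$, and let $J$ be a block of rounds inside $[0,T]$. A claim held throughout $J$ gives $z_S(J)\ge|J|\omega-b$. Since also $z_N(J)\le b$, an equation imposed throughout $J$ gives

$$\big|z_S(J)-|J|\omega\big|\le2b.\tag{9}$$

Take a Hadamard matrix of order $4g$ whose first column is $\mathbf 1$. By (6) we can designate the following distinct players:

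- a set $R$ of $4g-1$ *registers*, one for each remaining column;
- $4g$ *helpers*, one for each row;
- $2\lceil\sqrt g\,\rceil+1$ *digit players*;
- one *bank*.

One register is set aside, and the other $4g-2$ are called *free*. For a register $i$, let $E_i$ be the set of helpers at which column $i$ equals $+1$. Orthogonality gives $|E_i|=2g$ and $|E_i\cap E_{i'}|=g$ for $i\ne i'$. In every round we impose

$$z_R=0,\qquad z_\ell+\sum_{i\in R:\ \ell\in E_i}z_i=0\quad\text{for each helper }\ell.\tag{10}$$

A *chain* is a list of distinct free registers $i_0,\dots,i_L$ for which we impose, in every round,

$$z_{i_0}=0\quad\text{(the pin)},\qquad z_{i_l}+z_{E_{i_{l-1}}}=0,\quad 1\le l\le L\quad\text{(the links)}.$$

The coalitions in all equations and claims used here and below are distinct, and none contains the bank. Their complements do contain it, so no value is specified twice.

**Lemma V.1.** Let $P_T\le\theta b$, and let $J$ be a block of rounds inside $[0,T]$.

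i) $|z_{E_i}(J)+gz_i(J)|\le6gb$ for every register $i$.

ii) $|z_{i_L}(J)|\le16Gb$ for every chain.

iii) Assign numbers of modulus at most $4G$ to the free registers and at most $nG$ to the digit players. The assignment extends to a vector $z\in\mathbb R^n$ satisfying (10), $z_N=0$ and $\|z\|_1\le D$. This vector has $z_{E_i}=-gz_i$ for all registers $i$.

*Proof.* The left sides of the helper equations, summed over $\ell\in E_i$, give

$$z_{E_i}+\sum_{i'\in R}|E_i\cap E_{i'}|\,z_{i'}=z_{E_i}+gz_i+gz_R.\tag{11}$$

By (9), each of these $2g$ equations holds for $z(J)$ with error at most $2b$, and $|z_R(J)|\le2b$. This proves i).

By i) and (9), each link gives $|z_{i_l}(J)-gz_{i_{l-1}}(J)|\le2b+6gb\le7gb$. Starting from the pin,

$$|z_{i_L}(J)|\le2bG+7gb\,\frac{G-1}{g-1}\le16Gb .$$

For iii), solve (10) for the remaining register and the helpers, pay undesignated players zero, and let the bank enforce $z_N=0$. The moduli of the free registers sum to at most $16gG\le2nG$. Hence every player other than the bank receives at most $4nG$ in modulus, and $\|z\|_1\le8n^2G$. The last assertion follows from (11). ∎

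A chain thus behaves like a reservoir. A shortfall of one unit at the pin lets the last register receive $G$ units, but the reservoir does not refill.

### C. Proof of Theorem IV.2

Put $\theta=\gamma$, and take the largest $L\le4g-3$ with $8n^2\gamma G^2\le T$. The value $L=1$ qualifies because $T\ge n^5\gamma$. Maximality gives

$$\gamma G\gtrsim\min\{\sqrt{\gamma T},\mu_n\gamma\}.$$

Use one chain. In odd rounds $\{i_L\}$ claims $G$, and in even rounds $\{i_0,i_L\}$ claims $G$.

*Each window can be settled.* Let $z^\circ$ be the vector of Lemma V.1 iii) with $z^\circ_{i_l}=g^l$, and with zero on the other free registers and the digit players. It satisfies every equation except the pin. For a window $I$ of positive length, put $\tau=\min\{1,|I|/(\theta D)\}$ and use the constant allocation $a=\tau\theta z^\circ/|I|$.

Then $\|a\|_1\le1$, so $a\in\mathcal A$ and every coalition of constant value $-1$ is satisfied. The value of each of the two claimants alternates between $G/D$ and $-1$. Its integral over $I$ is therefore at most $\min\{\theta G,|I|G/D\}=\tau\theta G$, and each claimant receives at least this amount. The only positive shortfall is that of $N\setminus\{i_0\}$, which equals $\tau\theta$. Hence $\sigma_\infty\le\gamma$.

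*No stream settles all windows.* Let $P_T\le\theta b$. The first $G$ rounds lie in $[0,T]$. In each of them, the current claim and (9) for the pin give $z_{i_L}(k)\ge G-3b$. Summing and applying Lemma V.1 ii), we get $G(G-3b)\le16Gb$. Therefore

$$\beta_T\ge\gamma G/19.\tag{12}$$

∎

### D. Proof of Theorem IV.3

**Part i).** Let $p=n+1$ and $\Phi=\frac12\|\cdot\|_p^2$. We use the standard inequality, valid for $p\ge2$ (see [12]),

$$\Phi(q+u)\le\Phi(q)+\nabla\Phi(q)^\top u+\tfrac{p-1}{2}\|u\|_p^2.\tag{13}$$

Take any stream $a^*$ and put $\beta=P_T(a^*,v)$. Let $z^*(k)$ be its integral over the $k$th sampling period, and let $q^*(k)$ be the backlog (2) generated by these credits. Each entry of $q^*(k)$ is a maximum of that row's shortfalls over windows ending at $kh$. So $\|q^*(k)\|_\infty\le\beta$ for $k\le T/h$. There are at most $2^p$ rows, whence $\|q^*(k)\|_p\le2\beta$.

Put $e(k)=q(k)-q^*(k)$. By (5), $q(k)$ minimizes $\Phi$ over the convex set

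$$\{q:\ q\ge q(k-1)+w(k)-Cz\ \text{ for some }z\}.$$

This set contains $e(k-1)+q^*(k)$, as the choice $z=z^*(k)$ shows. Writing $\psi=\nabla\Phi(q(k))$, first-order optimality gives $\psi^\top(e(k-1)-q(k))\ge-\psi^\top q^*(k)$. Convexity and then (13) yield

$$\Phi(e(k-1))\ \ge\ \Phi(q(k))-\psi^\top q^*(k)\ \ge\ \Phi(e(k))-2n\beta^2 .$$

Thus $\|e(k)\|_p\le2\beta\sqrt{nk}$, and $\|q(k)\|_\infty\le(1+2\sqrt{nk})\beta$. Apply Lemma III.2 and take the infimum over $a^*$.

**Part ii).** The game will force the planner to earn a fixed income by trading between two reservoirs at a randomly moving price. A clairvoyant planner profits from every move. A causal planner profits on average only when the price is at an end of its range.

Put $\theta=\gamma/2$, and take the largest $L$ with $3L+2\le4g-2$ and $4n^2\gamma G^3\le T$. Again $L=1$ qualifies, and

$$\gamma G\gtrsim\min\{\gamma^{2/3}T^{1/3},\mu_n^{1/3}\gamma\}.$$

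The first $G^2$ rounds lie in $[0,T]$.

*The price.* Let $j_1,j_2,\dots$ be the stationary simple random walk on the path $\{0,\dots,G-1\}$. It moves by $\pm1$ with equal probabilities, except that it moves inward from the two ends. At each step it is at an end with probability $1/(G-1)$. It crosses any given edge with the same probability.

Write prices in base $g$ as $j=\sum_{l=1}^Ld_l(j)g^{L-l}$. Digit $l$ changes across the edge $\{j-1,j\}$ exactly when $g^{L-l}$ divides $j$. So the number $M_l$ of its changes during $K$ rounds satisfies

$$\mathbb E[M_l]\le K\,\frac{g^l-1}{G-1}\le Kg^{l-L}.\tag{14}$$

*The game.* Take two disjoint chains $i_0,\dots,i_L$ and $i'_0,\dots,i'_L$, and $L$ further free registers $i'_{L+1},\dots,i'_{2L}$. Abbreviate

$$W=z_{i_L},\qquad U=z_{i'_L},\qquad Y_l=z_{i'_{L+l}},\qquad\text{so that }Y_0=U .$$

Let $\nu=\lceil\sqrt g\,\rceil$. Split the digit players into two groups $A,A'$ of size $\nu$ and one player $o$. In every round impose

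$$z_\ell+W=0\ \ (\ell\in A),\qquad z_o+z_A=0,\qquad z_\ell+z_o=0\ \ (\ell\in A').$$

An exact solution pays $-W$ to each member of $A$ and $-\nu W$ to each member of $A'$. For a digit $d=d'+\nu d''<g$ with $0\le d',d''<\nu$, fix a set $F_d$ of $d'$ members of $A$ and $d''$ members of $A'$. Exact solutions then have $z_{F_d}=-dW$.

In round $k$ impose, in addition,

$$Y_l+z_{E_{i'_{L+l-1}}}+z_{F_{d_l(j_k)}}=0\quad(1\le l\le L),\qquad Y_L=G.\tag{15}$$

For exact solutions, (15) reads $Y_l=gY_{l-1}+d_l(j_k)W$. By Horner's scheme, it enforces $GU+j_kW=G$.

Let $\tilde W(k)$ and $\tilde U(k)$ be the sums of $W$ and $U$ over the first $k$ rounds. Summation by parts gives

$$\sum_{k\le K}j_kW(k)=j_K\tilde W(K)-\sum_{k<K}\tilde W(k)(j_{k+1}-j_k).\tag{16}$$

*The clairvoyant planner.* For $k\ge1$ choose

$$\tilde W(k)=-G(j_{k+1}-j_k),\qquad U(k)=1-j_kW(k)/G .$$

By (16), $\tilde U(k)=1-j_k\tilde W(k)/G$. Hence $|\tilde W(k)|,|\tilde U(k)|\le G$ and $|W(k)|,|U(k)|\le2G$.

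Set $z_{i_l}=g^{l-L}W$ and $z_{i'_l}=g^{l-L}U$ for $0\le l\le L$. Give the $Y_l$ and the digit players their exact values, and give the unused free registers zero. Since $Y_L=G$ and $|Y_{l-1}|\le|Y_l|/g+2G$, all $|Y_l|$ are at most $4G$. Complete $z(k)$ by Lemma V.1 iii), and pay at rate $z(k)/D$ during round $k$.

This stream lies in $\mathcal A$. It satisfies every coalition at every instant, except for the two pinned singletons and their complements. The cumulative payments to the pinned players stay in $[-\theta,\theta]$. Thus $\beta_\infty\le2\theta=\gamma$.

*An inequality for arbitrary streams.* Suppose $P_T\le\theta b$, and let $J$ be a block of rounds inside $[0,T]$. By (9), the total of a member of $A$ differs from $-W(J)$ by at most $2b$. The total of a member of $A'$ differs from $-\nu W(J)$ by at most $2b(\nu+2)$. Since $\nu\ge2$,

$$|z_{F_d}(J)+dW(J)|\le2b\big(d'+(\nu+2)d''\big)\le4gb .$$

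Define the residuals

$$r_l(k)=Y_l(k)-gY_{l-1}(k)-d_l(j_k)W(k).$$

If digit $l$ is constant on $J$, then (9), (15) and Lemma V.1 i) give

$$\Big|\sum_{k\in J}r_l(k)\Big|\le2b+6gb+4gb\le11gb .$$

The first $K$ rounds split into $1+M_l$ such blocks. Moreover, the definition of the residuals gives

$$Y_L(k)=GU(k)+j_kW(k)+\sum_{l=1}^Lg^{L-l}r_l(k).$$

Sum this identity over the first $K$ rounds, assumed to lie in $[0,T]$. Use (9) for $Y_L=G$, identity (16), and the bounds $|\tilde U|,|\tilde W|\le16Gb$ from Lemma V.1 ii). The result is

$$GK\le2b+32G^2b-\sum_{k<K}\tilde W(k)(j_{k+1}-j_k)+11gb\sum_{l=1}^Lg^{L-l}(1+M_l).\tag{17}$$

*The causal planner.* Fix a causal rule. Let $\theta b$ be the largest value of $P_T$ over the finitely many price paths of positive probability up to time $T$.

By causality, $\tilde W(k)$ is a function of $j_1,\dots,j_k$. Given these, the increment $j_{k+1}-j_k$ has mean zero unless $j_k$ is an end. Hence

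$$\big|\mathbb E[\tilde W(k)(j_{k+1}-j_k)]\big|\le\frac{16Gb}{G-1}\le32b .$$

Take expectations in (17) with $K=G^2$, and use (14):

$$G^3\le b\big(2+64G^2+11g(G+LG^2)\big)\le bG^2\big(65+11g(L+1)\big)\le n^2bG^2 .$$

The last step uses $g\le n/8$, $L+1\le n/6$ and $n\ge21$. Thus $P_T\ge\theta G/n^2$ with positive probability.

For the almost sure statement, set $b=G/n^2$ and consider the event $\{P_\infty\le\theta b\}$. On this event (17) holds for every $K$, and $\tilde W(k)$ equals its truncation to $[-16Gb,16Gb]$. Divide (17) by $K$ and let $K\to\infty$. The strong law for bounded martingale differences and the ergodic theorem for the walk give $G\le b(32+11gL)$ almost surely on the event. The right side is less than $n^2b=G$, so the event has probability zero. ∎

## VI. Numerical illustrations

Three players are enough to separate $\sigma_\infty$ from $\beta_\infty$. Let $\mathcal A=[-1,1]^3$ and

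$$v_N=v_{\{2\}}=v_{\{3\}}=0,\qquad v_{\{1\}}=v_{\{2,3\}}=-1 .$$

Let $(v_{\{1,2\}},v_{\{1,3\}})$ equal $(1,-1)$ on odd unit intervals and $(-1,1)$ on even ones.

**Single windows.** Over any window these two coalitions accumulate $c$ and $-c$, with $|c|\le1$. For $c\ge0$, the total payment $(2c/3,0,-c/3)$ has shortfall $c/3$. This is optimal, because the shortfalls of $\{1,2\}$, $\{3\}$ and the planner sum to $c$. By symmetry, $\sigma_\infty=1/3$.

**All windows.** Suppose the patience is $b$. In each unit interval, the pair of value $1$ and the remaining player force the planner to overspend by at least $1-2b$. Hence $\beta_k\ge k/(2k+1)$. Alternating the allocations $\pm(0,\frac12,-\frac12)$ achieves patience $1/2$, so $\beta_\infty=1/2$.

**The rule.** The table shows a run of $\mathcal R(\infty,1)$. Continuing in the same way gives the backlog $(1-3^{-k})/2$, which tends to $\beta_\infty$.

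| $k$ | credit $z(k)$ | $\lVert q(k)\rVert_\infty$ |
|---|---|---|
| 1 | $(2/3,\ 0,\ -1/3)$ | $1/3$ |
| 2 | $(2/9,\ -4/9,\ 1/3)$ | $4/9$ |
| 3 | $(2/27,\ 4/9,\ -13/27)$ | $13/27$ |

The ratio $\beta_\infty/\sigma_\infty$ is $3/2$ here, but it grows quickly with $n$. For $n=37$ we have $g=4$ and may take $L=13$. Then (12) gives $\alpha_{37}\ge4^{13}/19>3\cdot10^6$.

## VII. Conclusions

The state of the flow model of [1] can be kept bounded exactly when all time windows are balanced up to a common constant. A causal least-core rule achieves this without prior knowledge of the game. Passing from single windows to all windows multiplies the required patience by $n^{(1/2+o(1))n}$ in the worst case, with or without foresight.

Measured against the clairvoyant planner on the same game, causality costs $n^{\Theta(n)}$. We have not determined this exponent, which lies between $1/6$ and $1/2$. Theorem IV.3 i) shows that any improvement of the exponent $1/6$ needs horizons with $T/\gamma$ beyond $n^{(1/2+o(1))n}$.
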